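# When Being Taught is Faster than Asking Questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivest and Yin showed that, if one-way functions exist, a short lesson can save an efficient learner superpolynomially many mistakes, even when that learner chooses its own examples. They asked whether cryptography can be recovered from such a gap. We give necessary and sufficient conditions for the gap.

Call a class *teachable* if each concept is uniquely specified by a polynomial-size lesson, after which a student labels the whole domain without error, in an order of its choice and in polynomial time per instance. When students and learners have polynomial memory, some teachable class defeats every efficient self-directed learner if and only if BPP ≠ PSPACE (P ≠ PSPACE for deterministic learners). Without the memory bound the condition is BPP ≠ EXP, and against deterministic learners the gap is unconditional: two examples versus $2^{\Omega(n)}$ mistakes.

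If the student must follow a fixed order, an average-case gap against randomized learners is equivalent to the existence of *slow one-way functions*. These may take superpolynomial time to compute but, infinitely often, take superpolynomially longer to invert. No relativizing argument can replace them by ordinary one-way functions.

## 1 Introduction

This paper asks what must be true of computation for a teacher to be indispensable. We work in two on-line models due to Goldman, Rivest, and Schapire [11]. In each, a learner predicts the label of every instance in turn, is told the truth after each prediction, and is charged for its mistakes. The models differ in who picks the next instance:

- in *self-directed learning* the learner does, and
- in *teacher-directed learning* a teacher who knows the target does.

Goldman and Kearns [10] and Goldman and Sloan [12] analyzed many natural classes in these models, and the self-directed learner did at least as well. Ben-David and Eiron [3] showed that teaching can be arbitrarily cheaper, and Devulapalli and Hanneke [7] characterized the optimal self-directed mistake bound. Without limits on computation, however, the teacher's advantage is modest. If every concept over $\{0,1\}^n$ is specified by $\tau$ examples, the halving algorithm [22] makes $O(\tau n)$ mistakes.

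Rivest and Yin [23] showed that the advantage can be superpolynomial when the learner has polynomial time per stage. Assuming one-way functions, they hid a short teaching set inside a pseudorandom function. They closed by asking whether a class that is easy to teach but hard to learn alone can be turned into a cryptosystem.

We show that the answer depends on what is required of the student once the lesson is over. Suppose first that it may work through the domain in an order of its choice. The taught and the untaught learner are then machines of the same kind, and only the lesson separates them. In this case no cryptography is involved. A superpolynomial gap exists exactly under the following conditions (Theorem 4).

| | polynomial memory | unrestricted memory |
|---|---|---|
| deterministic learners | P ≠ PSPACE | always |
| randomized learners | BPP ≠ PSPACE | BPP ≠ EXP |

Lessons of two examples suffice. Against randomized learners, these worst-case conditions give hardness on average. None of the conditions is known to imply even P ≠ NP.

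Suppose next that the student must take the instances in a fixed order, as the student of Rivest and Yin is able to do. Now a form of cryptography is both necessary and sufficient. An average-case gap against randomized learners exists if and only if, at some time scale $T(n)\le 2^n$, a function on short inputs can be computed but not inverted in time $T(n)\cdot\mathrm{poly}(n)$ (Theorem 9). As in [23], hardness means hardness for infinitely many $n$.

If there is no such function, an efficient self-directed learner makes, with constant probability, only $O(H+1)$ mistakes, where $H$ is the entropy of the target. Any average-case hardness beyond this bound therefore yields a cryptosystem, although possibly a slow one. Relative to an oracle, the slowness cannot be removed (Theorem 15).

The closest earlier converses are those of Impagliazzo and Levin [17], Blum, Furst, Kearns, and Lipton [4], and Hirahara and Nanashima [16], who obtain average-case learning from the absence of one-way functions; see [9] for a survey. Their learners take time polynomial in the number of examples or in the inverse of the error. A self-directed learner must pass through exponentially many stages with polynomially many mistakes in all, and it may never pause for long. We show that it can pay for its computation by asking questions whose answers it has already prepared.

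Our lower bounds draw on the hardness-versus-randomness theorems of [19, 20, 25], used much as Allender et al. [1] and Fortnow and Klivans [8] use them. Diagonalizing against a deterministic learner to obtain a hard truth table is an idea of Klivans, Kothari, and Oliveira [21]. Slow one-way functions are a variant of fine-grained one-way functions [2, 5].

We define the models in §2 and state the results we borrow in §3. The two characterizations occupy §4 and §5. Consequences and limits are in §6, and open problems in §7.

## 2 The learning models

A concept class $\mathcal C=\{\mathcal C_n\}$ consists of Boolean functions on $X_n=\{0,1\}^d$, where $d=d(n)\le n$ is computable in time $\mathrm{poly}(n)$. We also regard instances as integers. Algorithms are uniform and are given $n$. Unless stated otherwise, they run on random-access machines with words of $\mathrm{poly}(n)$ bits. Logarithms are binary, and polynomial bounds are nondecreasing.

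### The self-directed learning model

In each stage the learner selects a new instance, predicts its label, and receives the true label. It continues until $X_n$ is exhausted. It is *efficient* if each stage takes time $\mathrm{poly}(n)$, and *small* if it is efficient and uses $\mathrm{poly}(n)$ memory in all.

A learner *learns* $\mathcal C$ if there is a polynomial $P$ such that, for all large $n$ and every $c\in\mathcal C_n$, it makes at most $P(n)$ mistakes with probability at least $1/2$. It learns $\mathcal C$ *on average* under $D=\{D_n\}$ if this holds with the probability also taken over a target drawn from $D_n$.

In lower bounds we run learners on functions outside their class. We may assume that they still obey the rules: a learner that overruns its clock or repeats an instance is switched to one that always asks the first unseen instance.

### The teacher-directed learning model

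A class $\mathcal C$ is *teachable* if the following hold for some polynomial $\tau$.

1. Each $c\in\mathcal C_n$ has a *lesson* $L(c)$, a list of at most $\tau(n)$ labeled examples of $c$ with which no other concept in $\mathcal C_n$ agrees.
2. There is a deterministic efficient self-directed learner, the *student*, that makes no mistakes on $c$ when given $L(c)$.

A teacher can then present $L(c)$ and continue in the student's order. Every consistent learner makes at most $\tau(n)$ mistakes, and an efficient learner can follow the rest of the sequence. The order reveals nothing beyond the lesson, because the student computes it.

Rivest and Yin require that an efficient consistent learner exist. We read this as consistency along the teacher's sequence. Their own class needs this reading, since an efficient learner consistent on all sequences would, by Occam's razor, distinguish it from random.

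We use three stronger notions. The class is teachable

- *with small memory* if the student is small;
- *in fixed order* if the student always selects $0,1,2,\dots$;
- as an *evaluable* class if $c(x)$ can be computed from $L(c)$ and $x$ in polynomial time.

The last notion implies the other two, and it holds for the class in [23].

A distribution $D$ on a teachable class is *samplable* if a polynomial-time algorithm maps a uniform string $\omega$ to $L(c_\omega)$, where $c_\omega$ has distribution $D_n$. We write $H(D_n)$ for the entropy. There are at most $2^{\tau(d+2)}$ lists of at most $\tau$ labeled examples, so $H(D_n)\le\tau(n)(d+2)$.

## 3 Some background in complexity and cryptography

**Theorem 1** [20, 25] *Let $\mathsf K$ be* EXP *or* PSPACE*, and suppose $\mathsf K\ne\mathrm{BPP}$. For every constant $e$ there is a Turing machine $g$, mapping a seed $s\in\{0,1\}^\sigma$ and an index of $e\lceil\log\sigma\rceil$ bits to one bit, with these properties.*

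1. *For large $\sigma$ it takes at most $2^\sigma$ steps. If $\mathsf K=\mathrm{PSPACE}$, it also uses space $O(\sigma)$.*
2. *No probabilistic polynomial-time algorithm distinguishes the table $g(s,\cdot)$, for uniform $s$, from a uniform table with advantage at least $1/6$ for all large $\sigma$.*

The generator is the Nisan–Wigderson generator, based on a language in $\mathsf K$ at input length $\sigma^\epsilon$. A small enough $\epsilon$ gives the resource bounds.

**Theorem 2** [19] *If a deterministic $\mathrm{poly}(n)$-time algorithm prints, for all large $n$, the truth table of a function of circuit complexity $n^{\Omega(1)}$, then* P = BPP.

A *time scale* is a function $T(n)\le 2^n$ whose values are powers of two and are computable in time $\mathrm{poly}(n)$. An algorithm is *$T$-bounded* if it runs in time $T(n)\cdot\mathrm{poly}(n)$. A *$T$-bounded function* is a family $f=\{f_n\}$, with inputs and outputs of polynomial length, computed by a deterministic $T$-bounded algorithm.

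Such a function is *$T$-one-way* if, for every polynomial $q$, every probabilistic $T$-bounded algorithm inverts $f_n$ on a uniform input with probability below $1/q(n)$ for infinitely many $n$. A *slow one-way function* is one that is $T$-one-way for some time scale $T$. The case $T=1$ gives ordinary infinitely-often one-way functions.

**Theorem 3** *Let $T$ be a time scale.*

*(a)* [18, 28] *Suppose no $T$-one-way function exists. For every $T$-bounded function $f$ and polynomial $q$, there is a probabilistic $T$-bounded $I$ such that, for all large $n$ and uniform $x$, the pairs $(x,f_n(x))$ and $(I(f_n(x)),f_n(x))$ have statistical distance at most $1/q(n)$.*

*(b)* [13, 14] *Suppose a $T$-one-way function exists. Then there are functions $F_s:\{0,1\}^{2n}\to\{0,1\}$, with keys of polynomial length and a deterministic $T$-bounded evaluation algorithm, that are pseudorandom in the following sense. For every polynomial $q$, every $T$-bounded oracle algorithm making polynomially many queries distinguishes $F_s$, for uniform $s$, from a random function with advantage below $1/q(n)$ for infinitely many $n$.*

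These results were stated for $T=1$. Their constructions and reductions are polynomial-time algorithms that call the function and the adversary as black boxes at a single value of $n$. Charging $T(n)\cdot\mathrm{poly}(n)$ per call gives the statements above.

We also need two elementary tools.

*Fingerprints.* Cut a string $w$ into $t$-bit pieces $w_0,w_1,\dots$, starting from its end. For $a\in GF(2^t)$ let
$$\varphi_a(w)=\sum_i w_i a^i .$$
Two different strings of length $M$ have the same fingerprint for at most a fraction $M/2^t$ of the values $a$.

*Cells.* Our constructions group instances into pairs called *cells*. A learner *opens* a cell when it first selects one of its two instances. Suppose that cells are labeled $(v,1-v)$ with independent fair bits $v$. Each opening is then a mistake with probability $1/2$, whatever has happened before. For $B\ge 4P+40$, Hoeffding's inequality gives
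$$\Pr[\text{at most }P\text{ mistakes in the first }B\text{ openings}]\le e^{-B/8}<0.01. \tag{1}$$

## 4 The power of teaching without cryptography

**Theorem 4**

*(a) There is a teachable class on which every efficient deterministic self-directed learner makes $2^{\Omega(n)}$ mistakes in the worst case, for all large $n$.*

*(b) Some teachable class is learned by no efficient randomized self-directed learner if and only if* BPP ≠ EXP.

*(c) Some class teachable with small memory is learned by no small randomized self-directed learner if and only if* BPP ≠ PSPACE.

*(d) Some class teachable with small memory is learned by no small deterministic self-directed learner if and only if* P ≠ PSPACE.

*In each part the hard class can be taken over $\{0,1\}^n$, with lessons of two examples, and hard even for efficient learners with unrestricted memory. In (b) and (c) it is hard on average under a samplable distribution.*

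We begin with the necessity of the conditions.

**Lemma 5** *If* BPP = EXP*, every teachable class is learned by a small randomized learner with at most $\tau(n)(d+2)$ mistakes. If* BPP = PSPACE*, the same holds for every class teachable with small memory, and if* P = PSPACE *the learner for such a class can be deterministic.*

**Proof.** For any list $L$ of at most $\tau(n)$ labeled examples, run the student on $L$ for $2^d$ stages within its resource bounds, confirming all its predictions. Let $h_L(x)$ be its first prediction on $x$, or 0 if there is none. Then $h_{L(c)}=c$.

The learner takes the instances in order and stores the examples on which it errs. On $x$ it predicts the majority value of $h_L(x)$ over the lists $L$ for which $h_L$ agrees with the stored examples. Each mistake removes at least half of these lists, and $L(c)$ is never removed. So there are at most $\tau(n)(d+2)$ mistakes, and we cap the store at that size.

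The majority is computable in exponential time, and in polynomial space if the student is small. The assumed collapse makes it computable in polynomial time. In the randomized case, reduce the error to $2^{-2n}$ per stage. □

For sufficiency we build a class $\mathcal U^{\mathsf K}$ for each $\mathsf K\in\{\mathrm{EXP},\mathrm{PSPACE}\}$. Its concepts pose each of a family of hard problems many times over, in disguise. A student who sees through the disguise solves the next problem while answering copies of the current one.

Write an instance as $(w,b)$, where $w\in\{0,1\}^{n-1}$ names a cell and $b$ is a bit. Let $\ell=\lfloor (n-1)/5\rfloor$, and assume $n$ is large. There is one concept for every key $k\in\{0,1\}^{n-1}$.

*Step 1: Read the key.* The first $2\ell$ bits are a padded program $\Pi$. The next $\ell$ bits, taken modulo $\ell$, determine an integer $t\in\{1,\dots,\ell\}$. The next $\ell$ bits, truncated to $t$, give $a\in GF(2^t)$. The remaining bits, at least $\ell$ of them, form the *pad*. As the last $t$ bits of the pad vary, $\varphi_a(k)$ takes every value once.

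*Step 2: Define a table.* For $z\in\{0,1\}^t$, let $y_\Pi(z)$ be the output bit of a fixed efficient universal Turing machine on $(\Pi,z)$, or 0 if the machine exceeds its budget. The budget is $2^{3\ell}$ steps and, when $\mathsf K=\mathrm{PSPACE}$, also space $\ell^2$.

*Step 3: Define the concept.*
$$c_k(w,b)=\begin{cases}1&\text{if }w=k,\\ b&\text{if }w\ne k\text{ and }\varphi_a(w)=\varphi_a(k),\\ b\oplus y_\Pi(\varphi_a(w))&\text{otherwise.}\end{cases}$$

Placing a reserved pattern at the position named by the key is the device of Rivest and Yin.

**Lemma 6** *Both classes are teachable with two examples, and $\mathcal U^{\mathrm{PSPACE}}$ is teachable with small memory.*

**Proof.** The lesson is $\langle(k,0),1\rangle,\langle(k,1),1\rangle$. In every concept, the only cell with two equal labels is the one named by its key. So the lesson specifies $c_k$ and reveals $k$.

Call $\{w:\varphi_a(w)=z\}$ the *bucket* of $z$. It has $2^{n-1-t}\ge2^{4\ell}$ cells. They can be listed in polynomial time each, by choosing $w_1,w_2,\dots$ freely and solving for $w_0$.

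The student starts with the bucket containing $k$, whose labels it knows, and then visits the other buckets in turn. In each stage it also performs one step of the computation of $y_\Pi(z)$ for the next bucket $z$. This computation has at most $2^{3\ell}$ steps, so its result is ready in time. When $\mathsf K=\mathrm{PSPACE}$, all of this takes polynomial memory. □

The next two lemmas handle deterministic and randomized learners.

**Lemma 7** *Let $A$ be an efficient deterministic learner. Given $n$, $B$, and $t\le\ell$ with $2^t>nB^2$, a Turing machine can compute in time $2^tB^2\,\mathrm{poly}(n)$ a table $y:\{0,1\}^t\to\{0,1\}$ with the following property. If $y=y_\Pi$ for some $\Pi$, then $A$ makes at least $B$ mistakes on some concept of $\mathcal U^{\mathsf K}_n$.*

**Proof.** Simulate $A$. When it opens a cell $w$, choose a bit $v_w$ so that the labeling $(w,b)\mapsto b\oplus v_w$ contradicts its prediction. Answer a later visit to $w$ by the same labeling. Stop after $B$ openings, which takes at most $2B$ stages.

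Since $2^t>nB^2$, some $\varphi_a$ is injective on the opened cells. Find one by exhaustive search. Set $y(\varphi_a(w))=v_w$ for each opened cell $w$, and set $y=0$ elsewhere.

Suppose $y=y_\Pi$. Form a key $k$ from $\Pi$, $t$, and $a$, choosing the pad so that $\varphi_a(k)$ differs from the fingerprints of all $B$ opened cells. Then $c_k$ agrees with every answer given, and $A$ errs at all $B$ openings. □

**Lemma 8** *There is a samplable distribution $D$ on $\mathcal U^{\mathsf K}$ such that, if an efficient randomized learner learns $\mathcal U^{\mathsf K}$ on average under $D$, then $\mathsf K=\mathrm{BPP}$.*

**Proof.** Fix a standard enumeration of all pairs $(g,e)$ of a Turing machine and a positive integer. Given $n$, let $\sigma=\lfloor\sqrt\ell\rfloor$, and let $(g,e)$ be pair number $\ell-\sigma^2$. To sample a key, choose $s\in\{0,1\}^\sigma$ uniformly and let $\Pi$ be the program "on input $z$, run $g(s,z)$," or a default program if this does not fit. Put $t=\min(\ell,e\lceil\log\sigma\rceil)$, and choose $a$ and the pad uniformly.

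Suppose $A$ learns on average with mistake bound $P$, and let $B=4P(n)+40$. Choose $e$ so that, for large $\sigma$, we have $\sigma^e\ge100nB^2$ whenever $n\le6\sigma^2$. Assume $\mathsf K\ne\mathrm{BPP}$, take $g$ from Theorem 1, and let $i$ be the number of the pair $(g,e)$.

For each large $\sigma$, put $n=5(\sigma^2+i)+1$. Then $n\le6\sigma^2$ and $D_n$ uses the pair $(g,e)$. Moreover $t=e\lceil\log\sigma\rceil$ and $\Pi$ stays within its budget, so $y_\Pi=g(s,\cdot)$.

Consider the following polynomial-time test of a table $y$. Choose $a$ uniformly, and run $A$ on the function $(w,b)\mapsto b\oplus y(\varphi_a(w))$ until it has opened $B$ cells. Accept if it has made at most $P(n)$ mistakes.

Let $y$ be uniform. Compare the test with a run in which every cell gets an independent fair bit. The two runs can be coupled to agree until two opened cells have the same fingerprint. In the second run the opened cells are independent of $a$, so this has probability at most $nB^2/2^t\le0.01$. By (1), the test accepts with probability at most $0.02$.

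Now let $y=g(s,\cdot)$. Complete $\Pi$, $t$, and $a$ to a key $k$ with a uniform pad. The test's run agrees with the run of $A$ on $c_k$ unless an opened cell has fingerprint $\varphi_a(k)$. The test does not depend on the pad, so this has probability at most $B/2^t\le0.01$. The test therefore accepts with probability at least $0.49$.

Its advantage exceeds $1/6$ for all large $\sigma$, contrary to Theorem 1. □

**Proof of Theorem 4.** Lemma 5 gives each "only if" statement. Lemmas 6 and 8 give the rest of (b) and (c).

For (a), take $\mathcal U^{\mathrm{EXP}}$ and apply Lemma 7 with $t=\ell$ and $B=\lfloor2^{\ell/3}\rfloor$. The table is computed by a program of length $O(\log n)$ in time $2^{5\ell/3}\mathrm{poly}(n)$. For large $n$ it is therefore some $y_\Pi$, and the learner makes at least $B$ mistakes.

For (d), suppose an efficient deterministic learner learns $\mathcal U^{\mathrm{PSPACE}}$ with mistake bound $P$. Lemma 8 gives BPP = PSPACE. Apply Lemma 7 with $B=P(n)+1$ and the least $t$ such that $2^t>nB^2$. For all large $n$ this produces, in time $\mathrm{poly}(n)$, a table that is not of the form $y_\Pi$.

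A circuit of size at most $\sqrt\ell$ has a description of $O(\sqrt\ell\log\ell)$ bits and can be evaluated within the budget. Hence the table has no such circuit. Theorem 2 gives P = BPP, so P = PSPACE. □

### Remarks

It is well known that concepts which are hard to evaluate are hard to learn [24]. That alone gives no separation, because such concepts would normally defeat the student too. Here the student labels all of $\{0,1\}^n$ without error at a polynomial pace.

It does need to choose its own order. We do not claim that $\mathcal U^{\mathsf K}$ is evaluable. The next section shows that giving up the freedom of order brings cryptography back.

## 5 Teaching in a fixed order

In this section neither students nor learners have a memory bound.

**Theorem 9** *The following are equivalent.*

1. *Slow one-way functions exist.*
2. *There is a class teachable in fixed order, with a samplable distribution, that no efficient randomized self-directed learner learns on average.*

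*If they fail, then for every class teachable in fixed order, every samplable $D$, and every polynomial $q$, some efficient randomized self-directed learner satisfies*
$$\Pr[\text{at least }M\text{ mistakes}]\le\frac{5H(D_n)+5}{M}+\frac1{q(n)} \tag{2}$$
*for all large $n$ and all $M>0$. The probability is over the target and the learner's coins.*

One direction comes from spacing out a pseudorandom function so that the student can keep up.

**Lemma 10** *A $T$-one-way function yields a class as in statement 2, with lessons of at most linear size. If $T=1$, the class is evaluable.*

**Proof.** Take $F$ from Theorem 3(b), and pad its key length $\lambda=\lambda(n)$ to a power of two. Choose an integer constant $\gamma\ge2$ such that $n^\gamma\ge\max(2\lambda,\log(4T\lambda2^n))$ for large $n$. For each large $n$ and each $t<n$, we define the class in dimension $m=n^\gamma+t$. In all other dimensions it contains only the zero concept.

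The domain consists of $\lambda2^t$ consecutive segments of $4T$ instances, indexed by a row $r<\lambda$ and a column $u<2^t$. The last two instances of a segment form the cell $(r,u)$. All other instances are negative.

A concept is given by a uniform key $s$ and independent uniform columns $p_r$, one for each row. The *marked* cell $(r,p_r)$ is labeled $(s_r,s_r)$. Every other cell is labeled $(F_s(r,u),1-F_s(r,u))$.

The lesson consists of the $2\lambda\le m$ examples in marked cells. Only marked cells have equal labels, so the lesson determines $s$ and every $p_r$. The student computes $F_s(r,u)$ during the $4T-2$ stages that precede the cell $(r,u)$, using $\mathrm{poly}(n)$ steps in each. If $T=1$, any label can be computed directly.

Suppose $A$ learns the class on average with mistake bound $P$. Put $B=4P(2n^\gamma)+40$, and let $t$ be least with $2^t\ge100B$. The domain then has $T\cdot\mathrm{poly}(n)$ instances, so a complete run of $A$ is $T$-bounded.

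Given an oracle $G$, run $A$ with every cell labeled $(G(r,u),1-G(r,u))$ until $B$ cells are open. Accept if $A$ has made at most $P(m)$ mistakes. For a random $G$, (1) bounds the acceptance probability by $0.01$.

For $G=F_s$, choose the columns $p_r$ independently of the run. A marked cell is opened with probability at most $B/2^t$. If none is, the run is an initial part of a genuine one. The acceptance probability is thus at least $0.49$ for all large $n$, contrary to Theorem 3(b). □

For the other direction, fix a class teachable in fixed order and a sampler that uses $\kappa=\mathrm{poly}(n)$ random bits. Running the sampler and then the student gives the first $2^{j+1}$ labels of $c_\omega$ in time $2^j\mathrm{poly}(n)$. This is the computation that we will invert.

We first describe an *ideal learner*, ignoring running time. We may assume $d\ge3$, since otherwise there are at most four mistakes. For $2\le j<d$, let *block* $j$ be $\{2^j,\dots,2^{j+1}-1\}$. The learner works in rounds $(j,i)$, for $0\le i\le j-2$, taken in lexicographic order.

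Round $(j,i)$ has a sample $S_{j,i}$ of $2^i$ instances of block $j$, possibly with repetitions. Let $R$ be the least power of two with $R\ge\kappa+3n+2$. The sample consists of $\min(2^i,R)$ independent groups of equal size. Each group lists the values of a random affine function over $GF(2^j)$ at distinct fixed points, so its members are uniform and pairwise independent. Different rounds are independent. A seed $\theta$ of $\mathrm{poly}(n)$ bits describes all the samples.

```
draw a hypothesis h from D_n
for j = 2, ..., d-1
    for i = 0, ..., j-2
        ask the unseen instances of S(j,i), predicting with h
        redraw h from D_n, conditioned on agreeing with
            the target on all samples so far
    put the unseen instances of block j in reserve,
        together with the predictions of h
```

Reserved instances are asked later with their stored predictions, and their labels are never used. The reserve of block $j$ has at least $2^{j-1}$ instances. The instances $0,1,2,3$, with prediction 0, count as the reserve of block 1.

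**Lemma 11** *On any target $c$ in the support of $D_n$, the ideal learner makes at most $5\log(1/D_n(c))+5$ mistakes in expectation.*

This is a form of the entropy bound of Haussler, Kearns, and Schapire [15]. Their argument uses an update after every example. We have fewer than $n^2$ updates and a short seed, so a separate proof is needed. It is given in the appendix.

**Lemma 12** *If no slow one-way function exists, then for every polynomial $q$ there is an efficient learner whose predictions, on a target drawn from $D_n$, can be coupled to equal those of the ideal learner with probability at least $1-1/q(n)$, for all large $n$.*

**Proof.** Let $Y_{j,i}(\omega,\theta)$ be the string of labels of $c_\omega$ on all samples up to and including round $(j,i)$. Its length is less than $2^j$. For $\eta\in GF(2^{2\kappa+2n})$ define
$$f_{n,j,i}(\omega,\theta,\eta)=\bigl(\theta,\ \eta,\ \varphi_\eta(Y_{j,i}(\omega,\theta))\bigr).$$
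This function has inputs and outputs of polynomial length, and it is computable in time $2^j\mathrm{poly}(n)$.

Give it the index $N=n^3+nj+i$, and set $T(N)=2^j$. At other indices use a constant function and $T(N)=1$. The result is a $T$-bounded function. By Theorem 3(a), for all large $n$ and all rounds, we can sample a uniform preimage in time $2^j\mathrm{poly}(n)$ with statistical error at most $1/(2n^2q(n))$.

After each round, the learner fingerprints the sample labels, obtains a preimage $(\omega',\theta,\eta)$, and takes $c_{\omega'}$ as its hypothesis. If the inverter's output is malformed, it uses $\omega'=0$.

*Accuracy.* Fix $\theta$ and a round. The probability that $\varphi_\eta$ identifies two different strings of the form $Y_{j,i}(\omega,\theta)$ is at most $2^{2\kappa}2^n/2^{2\kappa+2n}=2^{-n}$. If it identifies none, a uniform preimage gives exactly the conditional distribution used by the ideal learner.

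The samples do not depend on earlier hypotheses. So in every round the inverter receives the image of a uniform input, and its errors simply add. There are fewer than $n^2$ rounds. The coupling therefore fails with probability at most $1/(2q(n))+n^22^{-n}\le1/q(n)$.

*Timing.* The work for block $j$ consists of generating its samples, computing fingerprints, inverting, tabulating each hypothesis on the block, and listing the reserve. It takes at most $2^jQ(n)$ steps for a fixed polynomial $Q$.

After every $4Q(n)$ steps of this work, the learner asks one instance from the reserve of block $j-1$. That reserve has at least $2^{j-2}$ instances, so it lasts. When the work is done, the learner asks the rest of that reserve and begins block $j+1$. At the end it asks the last reserve. Every stage now takes polynomial time. □

Holding back prepared outputs to bound delay is familiar from enumeration algorithms; see, for example, [6].

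**Proof of Theorem 9.** Lemma 10 shows that statement 1 implies statement 2. If statement 1 fails, then Lemmas 11 and 12 and Markov's inequality give (2). Taking $q=4$ and $M=20(H(D_n)+1)\le\mathrm{poly}(n)$ shows that statement 2 fails. □

## 6 Discussions

Theorem 9 supplies a cryptosystem of the kind Rivest and Yin asked for, at some time scale. The hardness it needs is only a constant factor beyond the entropy.

**Corollary 13** *Let a class be teachable in fixed order, and let $D$ be samplable. Suppose every efficient randomized self-directed learner makes at least $20(H(D_n)+1)$ mistakes with probability greater than $1/2$ for infinitely many $n$. Then for some time scale $T$ there is a private-key encryption scheme with $T$-bounded algorithms and with keys and ciphertexts of polynomial length. For every polynomial $q$, every $T$-bounded attacker using polynomially many chosen plaintexts has advantage below $1/q(n)$ for infinitely many $n$.*

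**Proof.** By (2), a slow one-way function exists. Take $F$ from Theorem 3(b), and encrypt a bit $b$ as $(x,F_s(x)\oplus b)$ with a fresh uniform $x$. If $F_s$ is replaced by a random function, the attacker gains nothing unless some $x$ repeats, which has negligible probability. □

Ordinary one-way functions correspond to a stronger kind of hardness. Call a learner *patient* if its time per stage is polynomial in $n$ and the number of stages so far. The following corollary is in the spirit of [16, 17].

**Corollary 14** *Ordinary infinitely-often one-way functions exist if and only if some evaluable teachable class, under some samplable distribution, is learned on average by no patient randomized self-directed learner.*

**Proof.** When $T=1$, the distinguisher in Lemma 10 runs the learner on a domain of polynomial size, so it can afford a patient learner.

Conversely, index the function in Lemma 12 by an encoding $N$ of $(n,2^j,i)$ with $\max(n,2^j)\le N\le\mathrm{poly}(n,2^j)$. It is then computable in time $\mathrm{poly}(N)$. If no 1-one-way function exists, Theorem 3(a) gives an inverter with running time $\mathrm{poly}(n,2^j)$. Let the learner ask the whole reserve of block $j-1$ before starting block $j$. It has then completed $2^j$ stages and may use that much time. □

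For efficient learners, no relativizing proof can yield ordinary one-way functions, even from evaluable classes. Oracles that combine PSPACE with a sparse random set were used earlier by Wee [26] and Xiao [27].

**Theorem 15** *There is an oracle relative to which the following both hold.*

1. *Ordinary one-way functions do not exist, even infinitely often.*
2. *Some evaluable class over $\{0,1\}^n$ is teachable with two examples, yet for all large $n$ every efficient randomized self-directed learner makes at least $2^{n/4}/4$ mistakes on a uniform target with probability at least $0.99$.*

**Proof.** For $n\ge2$ and $k,w\in\{0,1\}^{n-1}$, choose the entries $O_n(k,w)$ independently. Each entry is $10$ with probability $\epsilon=2^{-n/2}$, is $01$ with probability $\epsilon$, and is $00$ otherwise. The oracle consists of these tables and a PSPACE-complete language.

The concept $c_k$ labels cell $k$ with $11$ and every other cell $w$ with $O_n(k,w)$. The two examples of cell $k$ form its lesson, and the class is evaluable.

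*Learning is hard.* Fix a clocked learner, and consider its first $Q=\lceil2^{3n/4}\rceil$ stages. First let it run on labels from a fresh table $O'$ that is distributed like $O_n(k,\cdot)$ and independent of the oracle. It opens at least $Q/2$ cells, and each opening is a mistake with conditional probability at least $\epsilon$. By the Chernoff bound, it makes at least $2^{n/4}/4$ mistakes except with probability $2^{-\Omega(n)}$.

Now choose $k$ uniformly and replace $O_n(k,\cdot)$ by $O'$. The resulting oracle and target $c_k$ have the correct joint distribution. The run changes only if it opened cell $k$ or queried $O_n(k,\cdot)$. This has probability at most $Q\cdot\mathrm{poly}(n)/2^{n-1}=2^{-\Omega(n)}$. Markov's inequality and the Borel–Cantelli lemma give statement 2, for this learner, for almost every oracle.

*Inverting is easy.* Fix an oracle function $f$ that runs in time $N^e$ at index $N$. Let $n_0=2(e+4)\lceil\log N\rceil$. Let $f'$ be $f$ with all entries of $O_n$, for $n>n_0$, treated as $00$.

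The tables with $n\le n_0$ have size $\mathrm{poly}(N)$. On input $y$, the inverter reads them and uses the PSPACE oracle to find the first preimage of $y$ under $f'$.

Let $x$ be uniform, and let $x'$ be the first preimage of $f'(x)$ under $f'$. The computations of $f'$ on $x$ and $x'$ are independent of the tables above $n_0$. The probability that they meet a nonzero entry of those tables is at most $4N^e2^{-n_0/2}\le4N^{-4}$. If they do not, then $f(x)=f'(x)=f'(x')=f(x')$, and the inverter succeeds. By Markov's inequality and Borel–Cantelli, for almost every oracle it succeeds with probability at least $1/2$ for all large $N$.

There are countably many clocked learners and functions, so one oracle serves for all of them. □

## 7 Open problems

We have not found the exact condition for evaluable classes against efficient learners. For average-case hardness, ordinary one-way functions suffice and slow ones are necessary, while Theorem 15 shows that ordinary ones are not necessary relative to an oracle. Is there a natural primitive that captures this case?

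Theorem 9 concerns samplable targets and security for infinitely many $n$. The time scale at which inversion is hard may vary with $n$, and the proof does not locate it. Does hardness of learning for all large $n$ give a cryptosystem that is secure for all large $n$? What does worst-case hardness in fixed order imply?

## Appendix: Proof of Lemma 11

We first bound the probability that a sample misses a set $E$ of density $\delta$ in block $j$. Consider one group of size $m$, and let $V$ count its members in $E$. Pairwise independence gives $\mathbb E V=m\delta$ and $\mathbb E V^2\le m\delta+(m\delta)^2$. By the Cauchy–Schwarz inequality,
$$\Pr[V=0]\le\frac1{1+m\delta}\le2^{-\min(m\delta,1)}.$$
There are $\min(2^i,R)$ independent groups and $\delta\le1$, so
$$\Pr[S_{j,i}\text{ misses }E]\le2^{-\min(2^i\delta,\,R)}. \tag{3}$$

Fix the target $c$ and a round $(j,i)$, and condition on all earlier samples. Let $\mu$ be $D_n$ conditioned on agreeing with $c$ on those samples. Say that a concept *survives* if it also agrees with $c$ on $S_{j,i}$. Let $Z$ be the $\mu$-measure of the survivors, and let $\nu$ be $\mu$ conditioned on survival. The next hypothesis is drawn from $\nu$. Since $c$ survives,
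$$Z\ge\mu(c)\ge D_n(c)\ge2^{-\kappa}.$$

Let $\delta(h)$ be the fraction of block $j$ on which $h$ differs from $c$. Put $u(h)=\min(2^i\delta(h),R)$ and
$$W=\sum_{h\text{ survives}}\mu(h)\,2^{u(h)}.$$
By (3), $\mathbb E W\le1$, where the expectation is over $S_{j,i}$. Hence $\mathbb E\log W\le0$. For each sample, Jensen's inequality gives
$$\mathbb E_{h\sim\nu}\,u(h)\le\log\mathbb E_{h\sim\nu}\,2^{u(h)}=\log W+\log(1/Z).$$

A concept with $2^i\delta(h)>R$ survives with probability at most $2^{-R}$. Since $Z\ge2^{-\kappa}$, the expected $\nu$-measure of such concepts is at most $2^{\kappa-R}$. Combining the two estimates,
$$\mathbb E\,\mathbb E_{h\sim\nu}\bigl[2^i\delta(h)\bigr]\le\mathbb E\log(1/Z)+2^{n+\kappa-R}. \tag{4}$$

We now count mistakes. Within block $j$, the hypothesis $h$ drawn after this round is used in one of two ways. If $i<j-2$, it predicts the next sample, whose $2^{i+1}$ members are uniform and independent of $h$. If $i=j-2$, it predicts the reserve, where it errs at most $2^j\delta(h)$ times. In both cases its expected number of mistakes is at most four times the left side of (4).

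Apart from the instances $0,1,2,3$, the only other predictions are those of the rounds $(j,0)$. Such a round has one instance. It is predicted by a draw from $\mu$ that is independent of the instance. The probability of a mistake is therefore $\mathbb E[1-Z]\le\mathbb E\log(1/Z)$.

The product of the values $Z$ over all rounds is the $D_n$-measure of the concepts that agree with $c$ on every sample. This is at least $D_n(c)$, so the values $\log(1/Z)$ sum to at most $\log(1/D_n(c))$. The expected number of mistakes is therefore at most
$$4+5\log\frac1{D_n(c)}+4n^2\,2^{n+\kappa-R}\le5\log\frac1{D_n(c)}+5,$$
because $R\ge\kappa+3n+2$. □
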